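# The Smallest Lipschitz Constant of a Tokenizer Under Levenshtein Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Lipschitz certificates for text classifiers pay one factor per layer, and the first layer of most text models is a tokenizer. We ask how small this factor can be for a tokenizer that must shorten its input. When tokens have between $L$ and $2L$ characters, the answer over every fixed alphabet is $\Theta(\log^* L)$. The lower bound holds on binary text, with no assumption of locality or efficiency, so the iterated logarithm found in deterministic parsing algorithms is unavoidable. Slightly more freedom in the lengths removes it: with tokens of between $L$ and $2^{\log^* L}L$ characters, we construct a tokenizer whose Lipschitz constant is bounded by an absolute constant. For edits that splice whole phrases we determine the entire trade-off. With token lengths between $L$ and $B\ge 2L$, the optimal number of tokens changed by a splice is $\Theta(1+\log^* L/\log(B/L))$.

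## 1 Introduction

Abad Rocamora et al. (2025) proposed certifying text classifiers against insertions, deletions and substitutions by multiplying the Lipschitz constants of their layers. Their models read individual characters. They name tokenizers as an obstacle to going further, and call for ways to compute their Lipschitz constants.

A designer of certified models is free to choose the tokenizer, which suggests a different question: *how small can the constant be?* One token per character gives constant $1$, but does not shorten the text. Cutting at a fixed stride shortens it, but a single insertion can then change every token. We study what shortening must cost.

In this work, we show that the cost is unbounded in the token length, although it grows extremely slowly. For tokens of comparable lengths we determine it up to a constant factor. We also give a tokenizer with a bounded constant, in which the ratio between the longest and shortest tokens grows more slowly than any fixed iterate of the logarithm. For phrase-level edits, the same construction is optimal for all lengths and alphabets. Table 1 compares these results with earlier work.

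**Notation:** The alphabet $\Gamma$ is finite, with $|\Gamma|\ge2$. Positions in a string start at $0$, and $S[a,b)$ is the factor at positions $a,\dots,b-1$. We write $d$ for the Levenshtein distance, both between strings and between token sequences. Logarithms are in base two, and $\log^*x$ counts the logarithms needed to bring $x$ to at most $1$. Throughout, $L\ge2$ and $B\ge2L$ are integers, and
$$\rho=B/L,\qquad T=\log^*(|\Gamma|L).$$
Implicit constants are absolute unless a parameter is declared fixed.

**Table 1: Worst-case effect of one character edit, for a fixed alphabet.**

| Method | Token lengths | Tokens changed | Shown optimal among all tokenizers |
|---|---|---|---|
| Byte-pair encoding, $m$ ordered rules (Nidhögg, 2026) | unconstrained | $\Theta(m^2)$ | ✗ |
| Chonkers (Berger, 2025) | $\Theta(L)$, except at periodic stretches | $O(\log^*L)$ | ✗ |
| This work | $[L,\,2L]$ | $\Theta(\log^*L)$ | ✓ |
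| This work | $[L,\,2^{\log^*L}L]$ | $O(1)$ | ✓ |

## 2 Related Work

**Stability of tokenizers:** Nidhögg (2026) studies the quantity that we call the Lipschitz constant for byte-pair encoding. That work decides whether it is finite for a given dictionary and determines its worst-case order for ordered dictionaries. We minimise it over all tokenizers.

**Locally consistent parsing:** The deterministic coin tossing of Cole and Vishkin (1986) underlies the parsers of Mehlhorn et al. (1997), Cormode and Muthukrishnan (2007) and Birenzwige et al. (2020). Batu et al. (2006) use such parsing to shorten strings while approximately preserving edit distance. The closest construction is that of Berger (2025), which combines size guarantees with $O(\log^*L)$ changed chunks. Our bound at $\rho=2$ has the same order. To our knowledge, its improvement with $\rho$ and both lower bounds are new.

Our construction borrows several standard ingredients. These are window extrema (Schleimer et al., 2003), the removal of periodic windows (Kempa and Kociumaka, 2019), and the highest differing bit of a monotone sequence, as in the stepping-up lemma (Erdős et al., 1965).

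**Ramsey lower bounds:** Linial (1992) proved that breaking symmetry on a path requires looking $\Omega(\log^*N)$ steps away, given $N$ identifiers. Naor and Stockmeyer (1995) use Ramsey's theorem to analyse local algorithms. Berger et al. (2022) use it to bound the switching cost of memoryless assignments. We follow this approach, but our tokenizers may read the whole string, and the alphabet may have only two letters.

## 3 Preliminaries

**Definition 3.1 (Tokenizer).** A *tokenizer* $\tau$ maps each string to a sequence of nonempty words, called tokens, whose concatenation is that string. It is an *$(L,B)$-tokenizer* if all tokens have length in $[L,B]$, except that a nonempty string shorter than $L$ forms a single token.

**Definition 3.2 (Lipschitz and splice constants).**
$$\Lambda(\tau)=\sup_{S\ne S'}\frac{d(\tau(S),\tau(S'))}{d(S,S')},\qquad \kappa(\tau)=\sup_{X,Y}\,d\big(\tau(XY),\,\tau(X)\tau(Y)\big).$$

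By the triangle inequality, the first supremum can be restricted to single edits. Both constants are therefore integers when finite. The splice constant $\kappa$ controls the replacement of a phrase of any length. Applying its definition twice to each string gives
$$d\big(\tau(XUY),\tau(XU'Y)\big)\le4\kappa(\tau)+d\big(\tau(U),\tau(U')\big).\tag{1}$$
In particular, $\Lambda(\tau)\le4\kappa(\tau)+1$.

### 3.1 Deterministic coin tossing

Coin tossing labels the positions of a string, then repeatedly replaces each label by the index of a bit where it differs from a neighbour. After about $T$ rounds the labels are bounded, and their local maxima can serve as boundaries. The existing theory leaves two gaps:

a) Each round spreads the influence of a character by about one token. Stopping after a fixed number of rounds limits this, as in Cheng et al. (2018), but the lengths then vary by a fixed iterate of the logarithm.

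b) Linial's bound concerns how far an algorithm looks. It does not exclude a tokenizer that reads everything, uses absolute positions, and moves only a few boundaries per edit.

## 4 Method

Section 4.1 relates $\Lambda$ to certificates. Section 4.2 gives the construction, which addresses a), and Section 4.3 gives the lower bounds, which address b). The proofs of the theorems are in Appendix A.

### 4.1 Verification through a tokenizer

**Proposition 4.1 (Cost of the tokenizer).** Let $g$ be a margin function on token sequences that is $G$-Lipschitz for $d$. Then $g\circ\tau$ is $G\Lambda(\tau)$-Lipschitz, so a positive margin at $S$ certifies every radius below $g(\tau(S))/(G\Lambda(\tau))$. No smaller factor than $\Lambda(\tau)$ is valid for every $g$.

*Proof.* Lipschitz constants multiply under composition. For the last claim, take $g=d(\cdot,\tau(S'))$, which is $1$-Lipschitz, and compare its values at $\tau(S)$ and $\tau(S')$. ∎

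Here $G$ is any valid constant. We do not rely on a particular estimate for convolutional layers.

### 4.2 Tokenizers with small constants

The idea is to double the working scale after every few rounds, and to use late rounds only where early rounds found no boundary. Boundaries that depend on long contexts are then far apart.

Let $\operatorname{bit}(a)$ be the number of binary digits of $a$. Set $N_0=(|\Gamma|+1)^{3L}$ and $N_{j+1}=2\operatorname{bit}(N_j)$. Let $t$ be the least index with $N_t\le8$, and let $k=\lceil t/\log\rho\rceil$. We use *levels* $j=0,\dots,t$, and level $j$ belongs to *phase* $\phi=\lfloor j/k\rfloor$. Put
$$s_j=\sigma_\phi=2^\phi L,\qquad R_\phi=5k\sigma_\phi,\qquad H=32kB.$$
The choice of $k$ and a geometric sum give
$$\sigma_\phi\le B,\qquad \sum_{i\le j}s_i\le2k\sigma_\phi.\tag{2}$$

**Definition 4.2 (Labels and peaks).** Pad $S$ infinitely on both sides with a new letter $\#$. Number the words of length $3L$ over $\Gamma\cup\{\#\}$ from $1$ to $N_0$. The *window* at $i$ is $S[i,i+3L)$. Let $\lambda_0(i)$ be $0$ if this window has a period at most $L$, and its number otherwise.

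Given $\lambda_j$, let $M_j(i)=\max_{i-s_j\le u\le i}\lambda_j(u)$. With $h=\operatorname{bit}\big(M_j(i-1)\text{ xor }M_j(i)\big)$, set
$$\lambda_{j+1}(i)=\begin{cases}2h&\text{if }M_j(i)>M_j(i-1)\quad\text{(an up-step)},\\ 2h-1&\text{if }M_j(i)<M_j(i-1)\quad\text{(a down-step)},\\ 0&\text{otherwise.}\end{cases}$$
Thus $\lambda_j\le N_j$. A position $v$ is a *peak* of level $j$ if $\lambda_j(v)>\lambda_j(u)$ whenever $0<|u-v|\le s_j$.

**Definition 4.3 (Markers).** Process the levels of each phase $\phi$ in increasing order. Accept every peak that is more than $\sigma_\phi$ away from all positions accepted at earlier levels of that phase. The accepted positions are the *candidates* of phase $\phi$.

Such a candidate $v$ has *core* $[v-R_\phi,v+R_\phi]$ and *context* $[v-2R_\phi,v+2R_\phi]$. It is *clear* if no candidate of an earlier phase has its entire core inside this context. A *marker* is a clear candidate with $L\le v\le|S|-L$.

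**Definition 4.4 (Tokens).** A nonempty string shorter than $L$ is one token. Cut any longer string before each marker, obtaining *chunks*. To *split* a word $U$ means to cut it into $\lceil|U|/B\rceil$ tokens whose lengths differ by at most one, with the longer ones first.

- A chunk shorter than $3H$ is split.
- Any other chunk is *large*. Removing $H$ letters from each end leaves its *interior*, whose least period $\pi$ is at most $L$ by Lemma A.3. Its *root* is the lexicographically least factor of the interior of length $\pi$. Its *filler* is the root repeated $\lfloor B/\pi\rfloor$ times. Starting at the first occurrence of the root in the interior, emit as many fillers as fit in the interior. Then split the two leftover ends of the chunk.

**Theorem 4.5 (Upper bound).** This construction is an $(L,B)$-tokenizer, and
$$\kappa(\tau),\ \Lambda(\tau)=O\!\left(1+\frac{T}{\log\rho}\right).$$

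*Proof.* See Appendix A.1.

### 4.3 Lower bounds for all tokenizers

**Theorem 4.6 (Splices).** Every $(L,B)$-tokenizer satisfies $\kappa(\tau)=\Omega(1+T/\log\rho)$.

**Theorem 4.7 (Single edits).** Every $(L,B)$-tokenizer satisfies $\Lambda(\tau)=\Omega(1+T/\rho)$.

*Proofs.* See Appendix A.2.

Theorem 4.7 needs an idea beyond the usual comparison of a pattern with its shift. Shifting binary text by a token's length can cost $L$ edits, which would hide the effect we seek. We therefore write many distant copies of a sparse pattern. Each copy advances through just two substitutions, and all copies share the cost of shifting back. A preliminary use of Ramsey's theorem stops the tokenizer from treating the copies too differently.

**Corollary 4.8 (Optimal constants).** Among $(L,B)$-tokenizers:

1. The least splice constant is $\Theta(1+T/\log\rho)$, for all $\Gamma$, $L$ and $B$.
2. For each fixed $\rho$, the least Lipschitz constant is $\Theta(T)$.
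3. A bounded Lipschitz constant requires $\rho=\Omega(T)$, and is achieved with $\rho=2^T$.

**Remark 4.9 (Short tokens do not help).** Practical tokenizers allow short tokens, and the proofs cover them. Theorem 4.6 holds for every tokenizer with tokens of length at most $B$ and $|\tau(S)|\le|S|/(2L)+C$, for any constant $C$. Theorem 4.7 holds for every tokenizer with a finite vocabulary that starts a token of length at least $L$ within every $B$ consecutive positions. The first and last $B$ positions of the string may be exempt.

## 5 Conclusion

We determined the least Lipschitz constant of a tokenizer with comparable token lengths, and the least splice constant for all lengths. These results are structural, and we report no experiments. Our implicit constants are large, and $T\le5$ at any practical size. Every $(L,B)$-tokenizer also needs at least $|\Gamma|^L$ tokens in its vocabulary, because it must handle every string.

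**Future directions and challenges:**

i) **Single edits with large $\rho$:** The ratio needed for a bounded $\Lambda$ lies between $\Omega(T)$ and $2^T$. We have not closed this gap.

ii) **Average compression:** Theorem 4.6 needs only a bound on the total number of tokens. We do not know whether Theorem 4.7 survives under that hypothesis.

iii) **Short inputs:** The strings in the proof of Theorem 4.7 are extremely long. Its validity for strings of length polynomial in $B$ is open.

## A Proofs

We use two published results.

**Periodicity (Fine and Wilf, 1965).** A word with periods $a$ and $b$, and length at least $a+b$, has period $\gcd(a,b)$.

**Ramsey's theorem (tower bound of Erdős and Rado, 1952).** There is an absolute constant $C_0$ with the following property. Colour the $r$-element subsets of an $N$-element set with $c$ colours. If
$$\log^*N\ge\log^*(n+c)+C_0r,\tag{3}$$
then some $n$-element subset is *homogeneous*, meaning that all its $r$-element subsets have the same colour.

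### A.1 The upper bound

We first check that $t\le T+4$. If $N_j\le4y$ with $y\ge8$, then $N_{j+1}\le2\log y+6\le4\log y$. So the sequence falls below $32$ within $\log^*N_0$ steps, and is at most $8$ two steps later. Also, $\log N_0\le3|\Gamma|L\le2^{|\Gamma|L}$, so $\log^*N_0\le T+2$. Hence $k=O(1+T/\log\rho)$.

**Lemma A.1 (Locality and spacing).** Whether a position is a marker of phase $\phi$ depends only on the padded string in its context. Markers of phase $\phi$ are more than $\sigma_\phi$ apart, and any two markers are more than $L$ apart.

*Proof.* The label $\lambda_j(i)$ depends on at most $\sum_{u<j}(s_u+1)$ letters to the left of $i$ and $3L$ to its right. By (2), being a peak in phase $\phi$ is determined within distance $4k\sigma_\phi$. Each level of the acceptance procedure adds at most $\sigma_\phi$. So being a candidate is determined by the core.

The test for being clear concerns only candidates whose cores lie in the context. The condition $L\le v\le|S|-L$ says that $S[v-L,v+L)$ contains no $\#$. This proves the first claim.

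Peaks of one level are more than $\sigma_\phi$ apart, and acceptance preserves this across the phase. If markers $u,v$ have phases $\psi<\phi$, then clearness of $v$ gives $|u-v|>2R_\phi-R_\psi>L$. ∎

**Lemma A.2 (Coverage).** If $\lambda_0(i)>0$, there is a clear candidate within distance $31kB$ of $i$.

*Proof.* We first find a peak in $J=[i-10kB,i+10kB]$. Suppose that $J$ contains no peak of any level. We prove by induction:

$(U_j)$ If $u<u'$ lie in $J$, $u'-u\le s_j$, and $\lambda_j(u)=\lambda_j(u')>0$, then some position between them has a larger label.

Equal windows at distance at most $L$ have a period at most $L$, so $(U_0)$ holds vacuously. Assume $(U_j)$, and write $\lambda,M,s$ for $\lambda_j,M_j,s_j$.

*No up-step in $J$ is followed by a down-step in $J$.* Otherwise, take an up-step $v$ whose next step $v'\in J$ is down. Then $\lambda(v)=M(v)$ exceeds every label in $[v-s,v)$. Since $M\ge\lambda(v)$ on $[v,v+s]$, we have $v'>v+s$. Hence $M(v+s)=\lambda(v)$, and all labels in $(v,v+s]$ are at most $\lambda(v)$. Property $(U_j)$ excludes equality. So $v$ is a peak, a contradiction.

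Now let $u<u'$ in $J$ have the same positive label at level $j+1$. They are steps in the same direction with the same $h$, and $M$ is monotone between them. Suppose they are up-steps. The $h$-th least significant bit is $1$ in $M(u)$ and $0$ in $M(u'-1)$, although $M(u)\le M(u'-1)$. These two numbers must therefore differ in a higher bit. Some intermediate step changes that bit and has a larger label. Down-steps are symmetric. This proves $(U_{j+1})$.

*Positive labels pass from one level to the next.* Let $\lambda_j(y)>0$, with $[y-2s_j,y+s_j]\subset J$. Suppose that $M_j$ is constant on $[y-s_j,y+s_j]$, and choose $u\in[y-s_j,y]$ attaining $M_j(y)$. Then $M_j(u)=M_j(u+s_j)=\lambda_j(u)>0$, so $u$ is a peak by $(U_j)$. This is impossible. Thus $\lambda_{j+1}$ is positive somewhere within $s_j$ of $y$.

Starting from $i$ and using (2), we obtain a positive label of level $t$ within $2kB$ of $i$. By $(U_t)$, a positive label that is not a peak has a strictly larger label within distance $s_t\le B$. Eight such moves stay in $J$, but all labels of level $t$ are at most $8$. This contradiction shows that $J$ contains a peak.

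Every peak has a candidate within distance $B$. A candidate of phase $\phi$ that is not clear has a candidate of an earlier phase within $2R_\phi$. Repeating this, we reach a clear candidate after a total distance of at most $\sum_\phi2R_\phi\le20kB$. ∎

**Lemma A.3 (Large chunks are periodic).** The interior of a large chunk has least period at most $L$. Any one window of the interior determines its filler.

*Proof.* Suppose a window in the interior has a positive label. Lemma A.2 gives a clear candidate inside the chunk, at least $kB$ from both ends. This would be a marker, which is impossible. So every such window has least period at most $L$.

Two consecutive windows, with least periods $a$ and $b$, overlap in $3L-1\ge a+b$ letters. The overlap has period $\gcd(a,b)$. It contains a full period of each window, so both windows have period $\gcd(a,b)$, and $a=b$. The whole interior thus has the common least period $\pi$ of its windows. Each window contains all rotations of the repeating word, so it determines the root. ∎

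The next lemma is the reason that the number of phases does not enter the bound.

**Lemma A.4 (Few contexts contain a point).** For every position $p$, at most $23k$ markers have $p$ in their context. All are within $10kB$ of $p$.

*Proof.* Divide these markers into three classes: those whose core contains $p$, those whose core lies to the left of $p$, and those whose core lies to its right. We show that each class uses only one phase. Suppose that $u,v$ lie in the same class and have phases $\psi<\phi$, so that $2R_\psi\le R_\phi$.

In the first class, the core of $u$ lies in $[p-2R_\psi,p+2R_\psi]$. The context of $v$ contains $[p-R_\phi,p+R_\phi]$.

In the second class, the core of $u$ lies in $[p-3R_\psi,p]$. The context of $v$ contains $[p-3R_\phi,p]$. The third class is symmetric.

In each case $v$ is not clear, a contradiction. By Lemma A.1, the classes contain at most $10k+1$, $5k+1$ and $5k+1$ markers. Finally, $2R_\phi\le10kB$. ∎

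*Proof of Theorem 4.5.* Chunks have length at least $L$, by Lemma A.1. Splitting a word longer than $B$ gives lengths in $[\lfloor B/2\rfloor,B]$, and a filler has length in $(B/2,B]$. The leftover ends of a large chunk have lengths in $[H,H+B)$. So every token is either a whole chunk of length at most $B$, or has length in $[\lfloor B/2\rfloor,B]$. Hence $\tau$ is an $(L,B)$-tokenizer. Note that the tokens of a chunk depend only on that chunk as a word.

Let $S=XY$. We show that the tokens of $\tau(S)$ starting in $X$ are at distance $O(k)$ from $\tau(X)$. If $|X|<L$, both sequences have at most one token. Otherwise, put $p=|X|$.

Call a position in $X$ *shared* if it is a marker of both $X$ and $S$, and *unshared* if it is a marker of exactly one. By Lemma A.1, an unshared marker has $p$ in its context. By Lemma A.4, there are at most $46k$ unshared markers, all within $10kB$ of $p$.

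Cut $X$ into *sections* before the shared markers. Call a section *active* if it is the last one or contains an unshared marker. An inactive section is a chunk of both strings, and receives the same tokens in both. In each string, $O(k)$ chunks meet the active sections, and each of these chunks reaches within $10kB$ of $p$.

Call a letter of $X$ *far* if its distance from $p$ exceeds $4H$. At most one active section contains far letters; let $y$ be their number. If $y>0$, then in both strings these letters lie in a chunk that begins where the section begins. Its length exceeds $4H-10kB\ge3H$, so it is large. The first window of its interior is the same in both strings. By Lemma A.3, the two chunks have the same filler $F$.

Fillers made only of far letters cover all but $O(H)$ of these $y$ letters. Since $|F|>B/2$, their number is $y/|F|-O(k)$ in each string. Every other token starting in an active section is of one of three kinds:

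- a whole chunk;
- a token of length at least $\lfloor B/2\rfloor$ containing one of the last $4H$ letters of $X$;
- a token in a leftover end of the large chunk just considered.

There are $O(k)$ tokens of each kind. Delete them from both sequences and equalise the numbers of copies of $F$. This uses $O(k)$ edits and makes the sequences equal.

The same argument compares $\tau(Y)$ with the tokens of $\tau(S)$ starting in $Y$. Identify positions through the letters of $Y$, take $p$ immediately before $Y$, and exchange left and right. The two large chunks now end at the same letter, and the last window of the interior gives their common filler. We compared only the numbers of fillers, so their alignment does not matter.

Thus $\kappa(\tau)=O(k)$, and (1) gives $\Lambda(\tau)=O(k)$. ∎

### A.2 The lower bounds

Fix a letter $0\in\Gamma$, called the *blank*, and call the other letters *marks*. Let $\ell=\lfloor L/2\rfloor$. A *block* is a word $a0^{g-1}$, where $a$ is a mark and $\ell/2<g\le\ell$. Every block is longer than $L/6$. The number of blocks is
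$$N=(|\Gamma|-1)\lceil\ell/2\rceil\ge|\Gamma|L/12,$$
so $\log^*N\ge T-O(1)$. Order the blocks as $\beta_1,\dots,\beta_N$.

A *chain* is a concatenation of blocks with strictly increasing indices. A *signature* is a block of a chain together with the next mark. A token is *long* if its length is at least $L$.

**Lemma A.5 (Chains).**

(a) Each signature occurs only once in a chain.

(b) At most one long token starts within two adjacent blocks.

(c) A long token that lies inside a chain contains a signature. A long token that starts in a block followed by two further blocks contains the signature of that block or the next.

*Proof.* Two consecutive marks determine the block between them, and the blocks of a chain are distinct. This gives (a). Two adjacent blocks have total length at most $2\ell\le L$, which gives (b). For (c), every $\ell$ consecutive positions of a chain contain a mark. In the second case, the token contains the marks of the next two blocks, unless it starts at a mark. If it starts at a mark, it contains that mark and the next. ∎

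Both constants are at least $1$ for the tokenizers under consideration. Indeed, $\tau$ is injective, and $\kappa(\tau)=0$ would force one token per character. We may assume that the constant being bounded is finite.

*Proof of Theorem 4.6.* Write $\kappa=\kappa(\tau)$, and set $m=12\kappa$, $M=14m$ and $r=16m$.

A *system of order $j$* is an ordered family of chains, called *units*, with two properties:

- Each unit has $2^j$ blocks, and they precede all blocks of later units.
- For every increasing concatenation $W$ of $m$ units, $\tau(W)$ has at most $6\kappa$ long tokens.

By Lemma A.5(b), the $N$ blocks form a system of order $0$.

*Doubling the units.* Consider a system of order $j$. For each set of $r$ units, tokenize their increasing concatenation. Colour the set by the vector in $\{0,1\}^r$ recording the units in which a long token starts.

Suppose that there is a homogeneous set of $2n+2M$ units, with colour $c$. Cutting a concatenation of $r$ units into sixteen groups of $m$ shows that $c$ has at most
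$$16\cdot6\kappa+15\kappa\le\tfrac23(M+1)$$
nonzero entries.

Reserve the first $M$ and the last $M$ units of the homogeneous set. Let $V$ be any increasing concatenation of $2m$ of the others, and let $\nu$ be the number of long tokens of $\tau(V)$. For $s=0,\dots,M$, prepend $s$ reserved units to $V$ and append $M-s$. This gives a chain $W_s$ of $r$ units with colour $c$.

Two applications of the splice bound show that all but $2\kappa$ long tokens of $\tau(V)$ are also tokens of $\tau(W_s)$. By Lemma A.5(a,c), such a word occurs only once in $W_s$, so it occupies the same place inside $V$. A long token starting in the $i$-th unit of $V$ can therefore survive only if $c_{s+i}=1$. It is lost for at least a third of the values of $s$. Summing over $s$ gives
$$\nu\,(M+1)/3\le2\kappa(M+1),$$
so $\nu\le6\kappa$. Pairing the $2n$ unreserved units consecutively now gives a system of order $j+1$ with $n$ units.

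*Iteration.* Let $z=\lceil\log\rho\rceil+3$. We apply (3) with uniformity $r=O(\kappa)$ and $2^r$ colours. Each doubling then costs $O(\kappa)$ in the $\log^*$ of the number of units. So if $\log^*N\ge C_1\kappa z$, for a suitable absolute constant $C_1$, there is a system of order $z$ with $m$ units.

Their concatenation $W$ satisfies
$$|W|>m2^zL/6\ge16\kappa B.$$
Its long tokens cover at most $6\kappa B$ letters. Thus more than $5/8$ of $W$ is covered by tokens shorter than $L$, which is impossible for an $(L,B)$-tokenizer. Hence $\log^*N<C_1\kappa z$, and $T=O(\kappa\log\rho)$.

Under the hypothesis of Remark 4.9, the same word gives $|\tau(W)|\ge5|W|/(8L)$ and $\kappa\le|W|/(32L)$. Therefore
$$|\tau(W^n)|\ge n(|\tau(W)|-\kappa)\ge\frac{19}{32}\cdot\frac{n|W|}{L}.$$
For large $n$ this exceeds $|W^n|/(2L)+C$, which is again a contradiction. ∎

For Theorem 4.7, write $\Lambda=\Lambda(\tau)$ and let $A$ be the maximum token length. Call a string *sparse* if it is blank apart from chains that are more than $(\Lambda+1)A$ positions apart. An edit *spares* a block if two more blocks follow it in its chain, and the edit lies outside the stretch from its mark to the second following mark.

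**Lemma A.6 (Long tokens stay in place).** Consider one edit between sparse strings. Among the letters of spared blocks at which a long token starts, at most $\Lambda$ cease to start a long token.

*Proof.* An optimal alignment matches all but at most $\Lambda$ of the old tokens to identical new tokens. The starting positions of matched tokens differ by at most $\Lambda A$, since each preceding token edit changes the offset by at most $A$.

A long token starting in a spared block contains an untouched signature, by Lemma A.5(c). The edit moves this signature by at most one position. By Lemma A.5(a) and sparsity, it has no other occurrence within $(\Lambda+1)A$ of its new position. So if the token is matched, its match contains this same occurrence and starts at the same letter. ∎

*Proof of Theorem 4.7.* We use only the hypothesis of Remark 4.9, which every $(L,B)$-tokenizer satisfies. Set
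$$m=3+\lceil42\rho\Lambda\rceil,\qquad Q=16m\Lambda,\qquad K=2\ell Q,\qquad D=(m+1)\ell+(\Lambda+2)(A+B).$$
Suppose, for a contradiction, that
$$\log^*N\ge\log^*(m+1+2^{mQ})+C_0m.\tag{4}$$

For $x=(x_1<\dots<x_m)$, let $U(x)=\beta_{x_1}\cdots\beta_{x_m}$. Let $Z$ be an integer to be chosen. For $P=(P_1<\dots<P_K)$ in $\{1,\dots,Z\}$, let $S(x,P)$ be the string of length $(Z+1)D$ that is blank except for copies of $U(x)$ starting at $P_1D,\dots,P_KD$. The choice of $D$ makes this string sparse, as well as every intermediate string below.

Define $b(x,P,q)\in\{0,1\}^{m-2}$ by letting its $i$-th entry record whether a long token starts in block $i$ of the $q$-th copy. This vector has two properties:

(P1) It has no two adjacent ones, by Lemma A.5(b).

(P2) It has at least $7\Lambda$ ones among entries $2,\dots,m-2$. Indeed, those blocks have total length more than $(m-3)L/6\ge7\Lambda B$, so they contain at least $7\Lambda$ starts of long tokens, in distinct blocks.

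*Step 1: neighbouring copies are almost always treated alike.* Colour $P$ by the array of all the vectors $b(x,P,q)$. The number of colours is bounded independently of $Z$. For large $Z$, Ramsey's theorem gives $P_1<\dots<P_{K+1}$ such that $P=(P_1,\dots,P_K)$ and $P'=(P_2,\dots,P_{K+1})$ have the same colour. Fix these from now on.

For any $x$, we can transform $S(x,P)$ into $S(x,P')$ by $2m$ substitutions. Erase the marks of the first copy from left to right, then write the new last copy from left to right. These edits spare blocks $1,\dots,m-2$ of all the other copies.

Copy $q+1$ of the first string is copy $q$ of the second. Applying Lemma A.6 along this path in both directions shows that $b(x,P,q+1)\ne b(x,P',q)$ for at most $4m\Lambda$ indices $q$. Since $b(x,P',q)=b(x,P,q)$, the sequence
$$b(x,P,1),\dots,b(x,P,K)$$
changes value at most $4m\Lambda=Q/4$ times.

*Step 2: a chain and its shift are treated alike.* Divide $\{1,\dots,K\}$ into $Q$ equal intervals. Colour $x$ by the values of $b(x,P,q)$ at the first index of each interval. There are at most $2^{mQ}$ colours. By (3) and (4), there are $x_1<\dots<x_{m+1}$ such that $x=(x_1,\dots,x_m)$ and $x'=(x_2,\dots,x_{m+1})$ have the same colour.

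By Step 1, the sequences for $x$ and $x'$ are both constant on at least half of the intervals. Hence
$$b(x,P,q)=b(x',P,q)\qquad\text{for at least }K/2\text{ indices }q.\tag{5}$$

*Step 3: the shift is cheap.* In every copy of $U(x)$ in $S(x,P)$, erase the first mark, and write the mark of $\beta_{x_{m+1}}$ immediately after the last block. These $2K$ substitutions produce copies of $U(x')$, each displaced to the right by $g=|\beta_{x_1}|\le\ell$. Delete $g$ blanks from the beginning of the string and append $g$ at its end. We have reached $S(x',P)$ with at most $2K+2\ell\le3K$ edits.

Every one of these edits spares blocks $2,\dots,m-2$ of each original copy. By Lemma A.6, at most $3\Lambda K$ starts of long tokens in those blocks are lost.

On the other hand, take an index $q$ satisfying (5), and an entry $i\ge2$ of $b(x,P,q)$ equal to one. Block $i$ of that copy has become block $i-1$. By (P1) and (5), no long token starts there in $S(x',P)$, so this start is lost. By (P2), at least $7\Lambda K/2>3\Lambda K$ starts are lost in total, a contradiction.

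Thus (4) fails. Since $Q\le m^2$, we obtain $\log^*N=O(m)$, and hence $T=O(\rho\Lambda)$. ∎
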